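\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\I{\mathcal{I}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{cond}{Condition}[section]
\begin{document}

\title{Unstable zeros and the memory needed for efficient recursive identification of a class of linear L\'evy systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A recursive identification method is expected to match the accuracy of the off-line method while storing only a few variables. In this paper we determine how much memory this requires, and we find that the answer depends on the number of unstable zeros. We consider stable scalar ARMA systems of known orders, with $m$ unstable zeros and no zero on the unit circle. The noise law is known, centred, and has an exponential moment. The logarithmic derivative of its density is assumed to be bounded and analytic in a strip. This excludes Gaussian noise, and it covers normal inverse Gaussian (NIG) noise and CGMY noise with $1\le Y<2$, for any sampling interval. Under these assumptions we prove three results.
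\begin{itemize}
\item Fix a compact parameter set with non-empty interior. A one-pass algorithm is to come within a factor $1+\varepsilon$ of the Cram\'er--Rao bound after $N$ observations, where $N^{-1/6}\le\varepsilon\le\varepsilon_0$. The least number of bits that it must carry between observations is, up to constant factors,
$$
\log N+\Big(\log\frac1\varepsilon\Big)^{2-\frac1{m+1}} .
$$
The lower bound holds for all algorithms. This is the main result, see Theorem \ref{thm:main}.
\item Let $m\ge1$, and let $\rho<1$ be the largest modulus of an unstable zero in the backward-shift variable. For estimating functions based on a linear filter of order $r$, the least excess over the Cram\'er--Rao bound is $\rho^{2r}$, up to powers of $r$. The lower bound applies to the Djereveckii--Fradkov--Ljung (DFL) scheme, whatever its correction term, see Theorem \ref{thm:dfl}.
\item If $m\ge1$, then no smooth estimating function based on a contractive finite dimensional filter, linear or not, is efficient, see Corollary \ref{cor:smooth}.
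\end{itemize}

Our starting point is the work of Gerencs\'er and M\'anfay \cite{GMrec}. They put the empirical characteristic function (ECF) method into the DFL-scheme, see \cite{LS}, and arrive at essential efficiency: the filter order is fixed, and the Cram\'er--Rao bound is approached by adding frequencies. They assume that the inverse system is stable. Off-line, this assumption can be dropped, see \cite{LR96} for maximum likelihood and \cite{GMzeros} for the ECF method. Our second result shows that in the DFL-scheme it cannot.

On-line methods for unstable zeros go back to blind equalization with a truncated inverse, see \cite{BGR}. For other hidden-state models the optimal filter is approximated, see \cite{TD} and \cite{HLY}. These papers construct algorithms and do not give lower bounds for the memory. Such bounds have been studied mainly for independent data, see \cite{HC}, \cite{SSV} and the survey \cite{BOS}. The non-existence of finite dimensional filters in \cite{HMS} is close in spirit to our third result. We know of no earlier lower bound on memory that is caused by the zeros of a system.

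\section{General setting and recursive schemes}

Let $e_n$, $n\in\mathbb Z$, be the increments of a L\'evy process over consecutive intervals of length $h$. We write $z$ for the backward shift. A rational function of $z$ with no pole on the unit circle acts on sequences through its Laurent expansion on that circle, so in general it is a two-sided filter. The data $y_1,\dots,y_N$ come from the stationary process
$$
y=A(\theta,z)e,\qquad A(\theta,z)=\frac{b(z)}{a(z)}=\frac{b_0+b_1z+\dots+b_qz^q}{1+a_1z+\dots+a_pz^p},
$$
where $\theta=(a_1,\dots,a_p,b_0,\dots,b_q)\in\R^d$ and $d=p+q+1$.

\begin{cond}\label{cond:system}
The polynomials $a,b$ are coprime, $b_0>0$ and $b_q\ne0$. The polynomial $a$ has no zero in $|z|\le1$. The polynomial $b$ has no zero on $|z|=1$ and has $m$ zeros in $|z|<1$, counted with multiplicity. These are called unstable.
\end{cond}
The open set of such parameters is denoted by $\mathcal D_m$.

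\begin{cond}\label{cond:noise}
We have $\E e_n=0$ and $\E\exp(c|e_n|)<\infty$ for some $c>0$. The law of $e_n$ is known and has a positive density $f$. For some $\tau>0$, the function $\psi=f'/f$ extends to a bounded holomorphic function on $|\operatorname{Im}\zeta|<5\tau$.
\end{cond}

Both conditions are assumed throughout. The letters $c,C>0$ and $\lambda\in(0,1)$ denote constants that may change from line to line. They may depend on $f$ and on $\theta$, or on a compact set of parameters, but never on the sample size or the algorithm.

\begin{lemma}
Condition \ref{cond:noise} holds for every $h>0$ if the L\'evy process has a known law, is centred, has an exponential moment, and its L\'evy measure satisfies $\nu(dx)\ge cx^{-2}e^{-C|x|}dx$.
\end{lemma}
\begin{proof}
The symmetric NIG law has the L\'evy density $\pi^{-1}\delta\alpha K_1(\alpha|x|)/|x|$. Its probability density $f_0(x)$ is proportional to $K_1(\alpha\sqrt{\delta^2+x^2})/\sqrt{\delta^2+x^2}$, see \cite{BN}. For large $\alpha$ and small $\delta$ this L\'evy measure is dominated by $h\nu$. Hence $f$ is the convolution of $f_0$ with a probability measure.

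Since $K_1(w)\sim\sqrt{\pi/(2w)}\,e^{-w}$, we have $|f_0(x+\zeta)|\le Cf_0(x)$ for real $x$ and complex $|\zeta|\le\delta/2$. Convolution preserves this bound. Cauchy's estimate then gives $|f'(x+\zeta)|\le Cf(x)$, and hence $|f(x+\zeta)|\ge f(x)/2$, on a smaller disc that does not depend on $x$.
\end{proof}

The lemma covers the examples named above. We do not need the exponential moment of $e_n^2$ assumed in \cite{GMrec}, which fails whenever there are jumps, see \cite[Theorem 26.1]{Sato}.

The function $\log f$ is Lipschitz. Therefore, for a deterministic real summable sequence $w$, the law of $e+w$ has a density with respect to that of $e$, namely
\begin{equation}\label{eq:shift}
\prod_n\frac{f(e_n-w_n)}{f(e_n)}\in\big[e^{-C\|w\|_1},\,e^{C\|w\|_1}\big].
\end{equation}

Let $\kappa=\nabla_\theta A/A=\sum_j\kappa_jz^j$, and write $\kappa^v=v^T\kappa$ for $v\in\R^d$. Define the score by
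$$
\sigma_n=-\psi(e_n)(\kappa e)_n-\kappa_0,\qquad S_N=\sum_{n=1}^N\sigma_n .
$$
We have $\E\psi(e_0)=\E e_0=0$ and $\E e_0\psi(e_0)=-1$. It follows that $\sigma_n$ is centred, its autocovariances decay geometrically, and $\Cov S_N=N\I+O(1)$, where
$$
v^T\I v=\sum_{j\ne0}\Big(\E\psi(e_0)^2\,\E e_0^2\,(\kappa^v_j)^2+\kappa^v_j\kappa^v_{-j}\Big)+(\kappa^v_0)^2\Var\big(e_0\psi(e_0)\big).
$$
The matrix $\I=\I(\theta)$ is the Fisher information per observation, compare \cite{LR96}. It is smooth in $\theta$ and positive definite. Indeed, $\E\psi(e_0)^2\,\E e_0^2>1$ because $\psi$ is not linear, the function $x\psi(x)$ is not constant, and $\kappa^v\ne0$ for $v\ne0$ by Condition \ref{cond:system}.

\begin{lemma}\label{lem:score}
There is a centred random vector $\tilde S_N$ with $\E|\tilde S_N-S_N|^2\le C$, locally uniformly in $\theta$, such that
\begin{equation}\label{eq:score}
\nabla_\theta\E_\theta F(y_1,\dots,y_N)=\E_\theta[F\tilde S_N]
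\end{equation}
for every $C^1$ function $F$ with polynomially bounded gradient. For bounded measurable $F$, the identity holds after integration along any segment in $\mathcal D_m$.
\end{lemma}
\begin{proof}
Put $\pi=1/A=\sum_j\pi_jz^j$ and $\dot y=(\nabla_\theta A)e$. The left side of (\ref{eq:score}) is $\sum_{t=1}^N\E[\dot y_t\,\partial_tF]$. Adding $s(\pi_{n-t})_n$ to $e$ adds $s$ to $y_t$, adds $s\kappa_0$ to $\dot y_t$, and changes no other output. Apply (\ref{eq:shift}) to $F\dot y_t$ and differentiate at $s=0$. This gives (\ref{eq:score}) with
$$
\tilde S_N=-\sum_{t=1}^N\sum_{n\in\mathbb Z}\psi(e_n)\pi_{n-t}\dot y_t-N\kappa_0 .
$$
Taking $F=1$ shows that $\tilde S_N$ is centred. The vector $S_N$ is the same sum with the ranges of $n$ and $t$ exchanged. The coefficients $|\pi_{n-t}|$ of the difference have a bounded sum. The integrated identity extends to bounded measurable $F$ by the monotone class theorem.
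\end{proof}

We use two notions of recursion. The first restricts nothing but the memory.

\begin{definition}
A $B$-bit algorithm is a recursion $M_n=T_n(M_{n-1},y_n)$ with $M_n\in\{0,1\}^B$ and fixed $M_0$. Its estimate $\hat\theta_N$ is a function of $M_N$. All maps are arbitrary measurable functions and may depend on $N$.
\end{definition}

The second describes the frozen parameter form of the usual methods.

\begin{definition}\label{def:ef}
An estimating function of order $r$ at $\theta$ is a process $g(\xi_n)\in\R^d$, where $\xi_n=T(\xi_{n-1},y_n)\in\R^r$ and $\xi_0=0$. The map $T$ is $C^1$, Lipschitz, and a contraction in $\xi$ for some norm, uniformly in $y$. The function $g$ is $C^1$ with polynomially bounded gradient, and it is normalized by
$$
\lim_{n\to\infty}\frac{\partial}{\partial\theta'}\E_{\theta'}g(\xi_n)\Big|_{\theta'=\theta}=I .
$$
Its covariance is $\Sigma=\lim N^{-1}\Cov\sum_{n\le N}g(\xi_n)$, and its excess is $d^{-1}\operatorname{tr}(\I\Sigma)-1$. We say that it has a linear filter if $T$ is linear.
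\end{definition}

By Lemma \ref{lem:score} we have $N^{-1}\Cov(\sum_{n\le N}g(\xi_n),S_N)\to I$. Therefore
\begin{equation}\label{eq:excess}
\Sigma-\I^{-1}=\lim_{N\to\infty}\frac1N\Cov\Big(\sum_{n\le N}g(\xi_n)-\I^{-1}S_N\Big).
\end{equation}

Let us relate this to the DFL-scheme $x_{n+1}=x_n+(n+1)^{-1}Q(\xi_{n+1},x_n)$. Here $\xi$ is the state of a stable linear filter of order $r$, fed by the data and depending on $x$. The vector $x$ may have any dimension, and its first block estimates $\theta$. We take the smoothness conditions as in \cite{GMrec}. We also require consistency near $\theta$: the equilibrium $x^*(\theta')$ of the associated ODE is differentiable in $\theta'$ and has first block $\theta'$.

Let $G$ be the Jacobian of the ODE at $x^*(\theta)$, with $G+I/2$ stable. Let $P^*$ be the long-run covariance of the frozen correction term. The asymptotic covariance of the scheme is the solution of
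$$
(G+I/2)\Sigma_{xx}+\Sigma_{xx}(G+I/2)^T+P^*=0,
$$
see \cite{G06} and \cite[Theorem 1.1]{GMrec}. Put $\Sigma_0=G^{-1}P^*G^{-T}$. Then $\Sigma_{xx}-\Sigma_0$ solves the same equation with $(G+I)\Sigma_0(G+I)^T$ in place of $P^*$, so $\Sigma_{xx}\ge\Sigma_0$. Differentiating the equilibrium equation in $\theta'$ shows that the first block of $-G^{-1}Q(\cdot,x^*)$ satisfies Definition \ref{def:ef}. Its covariance is the first block of $\Sigma_0$. Thus a lower bound for estimating functions with a linear filter holds for all these schemes.

\section{Recursive identification with a linear filter}\label{sec:linear}

Fix $\theta\in\mathcal D_m$ with $m\ge1$. Fix a direction $v$ that moves an unstable zero, in the sense that $\kappa^v$ has a pole $z_0$ with $|z_0|<1$. The direction of $b_0$ gives $\kappa^v=1/b$, so it can be used with any unstable zero as $z_0$.

Write $\kappa^v=\beta/(ab)$ with a polynomial $\beta$, and introduce the process $V=(ab)^{-1}e$. Then
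\begin{equation}\label{eq:V}
e=ab\,V,\qquad y=b^2V,\qquad \kappa^ve=\beta V .
\end{equation}
All three filters are polynomials of degree at most $n_0=2(p+q)$.

We cut the data at some time, which we shift to $0$. For $k\ge1$ consider the windows
$$
W=\{-k-n_0+1,\dots,0\},\qquad W_0=\{-k-n_0+1,\dots,-n_0\}.
$$
Changing the $k$ values of $V$ on $W_0$ changes the three processes in (\ref{eq:V}) only on $W$. In particular, it is invisible in the data after the cut. The unstable zeros provide changes that are invisible before the cut.

\begin{lemma}\label{lem:u}
Let $z_1,\dots,z_{m'}$ be the distinct unstable zeros. There are summable complex sequences $u_0,\dots,u_{m'}$, vanishing for $n>0$, such that for $n\le0$ and $1\le i\le m'$
$$
(bu_0)_n=0,\quad(\beta u_0)_n=z_0^{-n},\qquad (b^2u_i)_n=0,\quad(ab\,u_i)_n=z_i^{-n}.
$$
For $i\ge1$, conjugation of $z_i$ corresponds to conjugation of $u_i$.
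\end{lemma}
\begin{proof}
Consider sequences $P(n)\zeta^{-n}$ with a polynomial $P$ and $0<|\zeta|<1$. The operator $z-\zeta$ lowers the degree of $P$ by one. A polynomial in $z$ that does not vanish at $\zeta$ acts invertibly and preserves the degree.

If $z_i$ has multiplicity $s$ in $b$, then $ab\,u_i=(z_i^{-n})_n$ has a solution of degree $s$, and $b^2$ annihilates it. The multiplicity of $z_0$ in $\beta$ is smaller than its multiplicity in $b$. Hence $\beta u_0=(z_0^{-n})_n$ has a solution that is annihilated by $b$. Replace these solutions by zero for $n>0$.
\end{proof}

\begin{lemma}\label{lem:linlower}
An estimating function with a linear filter of order $r$ has excess at least $cr^{-2}|z_0|^{2r}$.
\end{lemma}
\begin{proof}
Put $R=v^TS_N-\sum_{n\le N}v^T\I g(\xi_n)$. By (\ref{eq:excess}) it suffices to bound $\lim N^{-1}\Var R$ from below. Take $k=r+1$ and a cut whose window lies within the sample. The filter state at the cut depends linearly on $V$. Hence there is a real sequence $\gamma$, supported on $W_0$ and with $\|\gamma\|_1=1$, whose addition to $V$ does not change that state or any later one.

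Let $u$ be the real or the imaginary part of $u_0$. Adding $u$ to $V$ changes no filter state up to the cut. Write $\nabla_wF(V)=F(V+w)-F(V)$. Then $\nabla_\gamma\nabla_u$ annihilates every $g(\xi_n)$, and with $w=ab\,\gamma$ we get
$$
H:=\nabla_\gamma\nabla_uR=-\sum_{n\in W}\big(\psi(e_n+w_n)-\psi(e_n)\big)(\beta u)_n .
$$

For bounded $s$ we have $\Var(\psi(e_0+s)-\psi(e_0))\ge cs^2$. Near $s=0$ this holds because $\psi'$ is not constant. For $s\ne0$, zero variance would make the bounded function $\psi$ periodic, and then $f$ would not be integrable. Moreover $\|w\|_2^2\ge c\|\gamma\|_2^2\ge c/k$, because $ab$ has no zero on the unit circle. So $\E H^2\ge c|z_0|^{2r}/r$ for one of the two choices of $u$.

The sequences $ab\,\gamma$ and $ab\,u$ are supported on $(-k-n_0,n_0]$ and have bounded $\ell^1$ norms. Let $D=\nabla_u^*\nabla_\gamma^*H$, where the adjoints in $L^2$ are computed from (\ref{eq:shift}). Then $D$ depends only on the noise in that interval, and
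$$
\E D=0,\qquad \E D^2\le C\,\E H^2,\qquad \E[RD]=\E H^2 .
$$
Cuts that are $k+2n_0$ apart give independent variables $D$. Bessel's inequality yields $\Var R\ge c\lfloor N/(k+2n_0)\rfloor\,\E H^2$.
\end{proof}

A matching upper bound comes from the truncated inverse, as in \cite{BGR}. Let $\rho=\max_i|z_i|$. The score $\sigma_n$ is a smooth function of $(\pi y)_n$ and $(\kappa\pi y)_n$. Delete the Laurent coefficients of $\pi$ and $\kappa\pi$ with index below $-J$, and call the resulting score $\sigma_n^J$. It is computed, with delay $J$, from a linear filter of order $J+C$.

The deleted coefficients have $\ell^1$ norm at most $\delta=CJ^C\rho^J$. Resampling $e_{n-j}$ therefore changes $\sigma_n-\sigma_n^J$ by at most $C\min(\delta,\lambda^{|j|})$ in $L^2$. These bounds add up to $O(J\delta)$. By the Efron--Stein inequality, the long-run covariance of $\sigma_n-\sigma_n^J$ is $O(J^2\delta^2)$. By Lemma \ref{lem:score}, the derivative of the mean of $\sigma_n^J$ is then $\I+O(J\delta)$. After normalization, (\ref{eq:excess}) gives the excess $O(J^2\delta^2)$. If $m=0$, nothing has to be deleted.

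Combining this with Lemma \ref{lem:linlower} for $|z_0|=\rho$, we have proved the following result.

\begin{theorem}\label{thm:dfl}
Assume Conditions \ref{cond:system} and \ref{cond:noise}. Let $\mathcal E_r$ be the infimum of the excess over all estimating functions at $\theta$ with a linear filter of order $r$. If $m=0$, then $\mathcal E_r=0$ for all large $r$. If $m\ge1$, then
$$
c\,r^{-2}\rho^{2r}\le\mathcal E_r\le Cr^C\rho^{2r}.
$$
The lower bound holds for all $r\ge1$ and the upper bound for all large $r$.
\end{theorem}

\section{Recursive identification with finite memory}

We keep the notation of Section \ref{sec:linear} and turn to arbitrary algorithms. At a cut, the past noise is known only up to the sequences $z_i^{-n}$. The past score is thus a function of variables that will be revealed later, and the algorithm has to remember this function. We shall show that many of its Taylor coefficients vary independently. Bounding information transfer by the rank of a matrix of derivatives is an idea of Abelson \cite{Abelson}. Here we need a quantitative form in growing dimension.

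\begin{cond}\label{cond:sep}
There are $\mu\ge1$ unstable zeros $z_1,\dots,z_\mu$ such that $z^\alpha=z_1^{\alpha_1}\cdots z_\mu^{\alpha_\mu}$ satisfies $|z^\alpha-1|\ge e^{-C|\alpha|}$ for all non-zero $\alpha\in\mathbb Z^\mu$, where $|\alpha|=\sum_i|\alpha_i|$.
\end{cond}

This always holds with $\mu=1$. It holds with $\mu=m$ for almost every $\theta\in\mathcal D_m$. Indeed, almost every $b$ has simple zeros. Near such a $b$ we may use as coordinates $\log|z_i|$ for each real zero, and $\log|z_i|$ and $\arg z_i$ for each conjugate pair. At least one of $\log|z^\alpha|$ and $\arg z^\alpha$ is a non-constant affine function of these coordinates, with integer slopes. So locally the set $\{|z^\alpha-1|<\eta\}$ has measure $O(\eta)$, uniformly in $\alpha$. The Borel--Cantelli lemma with $\eta=e^{-|\alpha|}$ gives the claim.

\begin{lemma}\label{lem:log}
Let $F$ be holomorphic with $|F|\le1$ on $|\zeta|<4$, and let $|\zeta_0|\le1$. Then, with an absolute constant $C$,
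$$
\int_{-1}^1\log\frac1{|F(t)|}\,dt\le C\log\frac1{|F(\zeta_0)|}.
$$
\end{lemma}
\begin{proof}
This is classical. The function $-\log|F|$ is the sum of a non-negative harmonic function and of Green functions with poles at the zeros of $F$. For the harmonic part, and for poles in $|\zeta|\ge2$, use Harnack's inequality. For a pole in $|\zeta|<2$, the integral is bounded above and the value at $\zeta_0$ is bounded below.
\end{proof}

Assume Condition \ref{cond:sep}. Let $K$ be a large even integer, and put
$$
k=K^\mu,\qquad\Lambda=K^{\mu+1}.
$$
Let $V^{\rm in}\in\R^k$ be the restriction of $V$ to $W_0$, and let $V^{\rm out}$ be the rest of $V$. For the $k$ multi-indices $\alpha\in\{K,\dots,2K-1\}^\mu$ define
$$
\Gamma_\alpha=\sum_{j=0}^{k+n_0-1}\zeta_\alpha^j\,\psi^{(|\alpha|)}(e_{-j}),\qquad\zeta_\alpha=z_0z^\alpha .
$$
Let $\Gamma'$ be the complex $k\times k$ Jacobian of $\Gamma=(\Gamma_\alpha)$ with respect to $V^{\rm in}$. It is a function of $(e_n)_{n\in W}$.

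\begin{lemma}\label{lem:det}
There is $C_1$ such that the following holds for all large $K$. The first and second derivatives of $\Gamma$ in $V^{\rm in}$ have norm at most $e^{C_1\Lambda}$, and
$$
P\big(|\det\Gamma'|\ge e^{-C_1k\Lambda}\big)\ge e^{-C_1\Lambda}.
$$
\end{lemma}
\begin{proof}
Put $K'=2\mu K$. By Cauchy's estimate, $|\psi^{(s)}|\le e^{CK\log K}$ on $|\operatorname{Im}\zeta|<4\tau$ for $s\le K'+1$. This proves the first claim. It also gives $|\det\Gamma'|\le e^{Ck\Lambda}$ when all arguments lie in that strip.

\emph{Step 1: a high derivative of $\psi$ is not too small.} Fix real $x_1,x_2$ with $c_0=\psi(x_1)-\psi(x_2)>0$, and let $C_0$ be large. Suppose that $|\psi^{(K')}|\le(c_0/4)(3C_0)^{-K'}$ on $[-C_0K',C_0K']$. Then the Taylor polynomial $P$ of $\psi$ at $0$, of degree $K'-1$, is within $c_0/4$ of $\psi$ on that interval. Since $\psi$ is bounded, Bernstein's inequality gives $|P'|\le C/C_0$ between $x_1$ and $x_2$. This contradicts $P(x_1)-P(x_2)\ge c_0/2$. Hence there is a real $x_0$ with
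$$
|x_0|\le CK,\qquad|\psi^{(K')}(x_0)|\ge e^{-CK}.
$$

By Cauchy's estimate, every $\psi^{(s)}$ with $s\le K'$ has modulus at least $e^{-CK\log K}$ somewhere in $|\zeta-x_0|\le\tau$. By Lemma \ref{lem:log}, the mean of $\log|\psi^{(s)}|$ over $[x_0-\tau,x_0+\tau]$ is at least $-CK\log K$. Summing over $\alpha$, we find $x_*$ in this interval with
$$
\prod_\alpha|\psi^{(|\alpha|+1)}(x_*)|\ge e^{-Ck\Lambda}.
$$

\emph{Step 2: the determinant at one point.} Suppose that $e_n=x_*$ for all $n\in W$. For $0\le i<k$ we then have
$$
\frac{\partial\Gamma_\alpha}{\partial V_{-n_0-i}}=\psi^{(|\alpha|+1)}(x_*)\;\zeta_\alpha^{n_0}\,(ab)(1/\zeta_\alpha)\;\zeta_\alpha^{\,i}.
$$
So $\Gamma'$ is a diagonal matrix times a Vandermonde matrix. We have $e^{-CK}\le|\zeta_\alpha|\le e^{-cK}$, and hence $|(ab)(1/\zeta_\alpha)|\ge1$ for large $K$. Condition \ref{cond:sep} gives $|\zeta_\alpha-\zeta_{\alpha'}|\ge e^{-CK}$ for $\alpha\ne\alpha'$. Since $k^2K=k\Lambda$, we get $|\det\Gamma'|\ge e^{-Ck\Lambda}$ at this point.

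\emph{Step 3: from a point to a set.} For each $w\in[-\tau,\tau]^W$ apply Lemma \ref{lem:log} to $t\mapsto e^{-Ck\Lambda}\det\Gamma'(x_*\mathbf1+tw)$. Then average over $w$. For some $t\in[1/2,1]$, the non-negative function $\log(e^{Ck\Lambda}/|\det\Gamma'|)$ has mean $O(k\Lambda)$ on the cube $[x_*-t\tau,x_*+t\tau]^W$. By Markov's inequality it is $O(k\Lambda)$ on half of that cube. Finally, $f\ge e^{-CK}$ on $[x_*-\tau,x_*+\tau]$, because $\log f$ is Lipschitz. So this half of the cube has probability at least $e^{-CK(k+n_0)}\ge e^{-C\Lambda}$.
\end{proof}

Knowing $V^{\rm out}$ is the same as knowing $e$ modulo the finite dimensional space $ab\,\R^{W_0}$. Consequently, the conditional density of $V^{\rm in}$ given $V^{\rm out}$ is proportional to
\begin{equation}\label{eq:cond}
\prod_{n\in W}f\big((ab\,V)_n\big).
\end{equation}
Put $S^W=\sum_{n\in W}v^T\sigma_n$. The next lemma bounds the information lost at one cut.

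\begin{lemma}\label{lem:cut}
Let $M$ be a measurable function of $(y_n)_{n\le0}$ with at most $e^{k\Lambda}$ values. Put $D=S^W-\E[S^W\mid M,V^{\rm out}]$. Then $\E D^2\ge e^{-C\Lambda}$ for all large $K$, uniformly in $M$.
\end{lemma}
\begin{proof}
\emph{Step 1: the memory approximately determines a function.} For $x\in\mathbb C^{m'}$ with $\sum_i|x_i|<\tau$ put
$$
H(x)=\sum_{j=0}^{k+n_0-1}z_0^j\,\psi\Big(e_{-j}+\sum_{i=1}^{m'}x_iz_i^j\Big).
$$
This function is holomorphic and bounded by a constant, and $\partial^\alpha H(0)=\Gamma_\alpha$.

Let $\mathcal X$ be the real $m'$-dimensional space of those $x$ that have conjugate entries at conjugate zeros, and real entries at real zeros. Its complex span is $\mathbb C^{m'}$. For $x\in\mathcal X$ the sequence $u(x)=\sum_{i\ge1}x_iu_i$ is real. Fix a cube $\mathcal C\subset\mathcal X$ centred at $0$, so small that the Taylor polynomial of $H$ of degree $s$ has error $O(2^{-s})$ on it.

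Regard $D$ as a function of $V$, and evaluate it at $V+u(x)+u$, where $x\in\mathcal C$ and $u\in\{0,\operatorname{Re}u_0,\operatorname{Im}u_0\}$. By (\ref{eq:shift}), these values have second moments at most $C\,\E D^2$. By Lemma \ref{lem:u}, the shifts do not change $M$. So the shifted conditional expectations are still functions of $(M,V^{\rm out},x)$. The same lemma shows that
$$
S^W\big(V+u(x)\big)-S^W\big(V+u(x)+u\big)
$$
equals $\operatorname{Re}H(x)$ for $u=\operatorname{Re}u_0$ and $\operatorname{Im}H(x)$ for $u=\operatorname{Im}u_0$. Hence there is a random function $\hat H$, determined by $(M,V^{\rm out})$, such that
\begin{equation}\label{eq:Hhat}
\E\|H-\hat H\|^2_{L^2(\mathcal C)}\le C\,\E D^2 .
\end{equation}

Put $\omega=e^{-C_*\Lambda}$, with $C_*$ to be chosen. Call a realization \emph{accurate} if $\|H-\hat H\|_{L^2(\mathcal C)}\le\omega^2$. Call it \emph{regular} if $|\det\Gamma'|\ge e^{-C_1k\Lambda}$.

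Take two accurate realizations with the same $(M,V^{\rm out})$. Their functions $H$ differ by at most $2\omega^2$ in $L^2(\mathcal C)$. Let $P$ be the Taylor polynomial of degree $\Lambda^2$ of this difference. For large $K$ we have $\|P\|_{L^2(\mathcal C)}\le3\omega^2$. The Markov and Nikolskii inequalities for polynomials on a cube give
$$
|\partial^\alpha P(0)|\le(C\Lambda^4)^{|\alpha|+m'}\|P\|_{L^2(\mathcal C)}.
$$
So the two values of $\Gamma$ differ by at most $e^{C_2\Lambda}\omega^2$. The constant $C_2$, and $C_3,C_4$ below, do not depend on $C_*$.

\emph{Step 2: few realizations are both accurate and regular.} Fix $V^{\rm out}$ and partition the space $\R^k$ of $V^{\rm in}$ into cubes of side $\omega$. Fix one cube and one value of $M$. Suppose that the cube contains an accurate and regular point $\gamma$ with this value. By Step 1 and Taylor's formula, every other such point $\gamma'$ satisfies
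$$
|\Gamma'(\gamma)(\gamma'-\gamma)|\le e^{C_3\Lambda}\omega^2 .
$$
The singular values of $\Gamma'(\gamma)$ are at most $e^{C_1\Lambda}$, and their product is at least $e^{-C_1k\Lambda}$. So at least $k/2$ of them are not less than $e^{-3C_1\Lambda}$. On real vectors the relevant quadratic form is $\operatorname{Re}(\Gamma'^*\Gamma')$, and $\operatorname{Re}(\Gamma'^*\Gamma')\ge\frac12\Gamma'^*\Gamma'$ as Hermitian matrices.

It follows that $\gamma'-\gamma$ lies in a box with $k/2$ sides of length $3e^{(C_3+3C_1)\Lambda}\omega^2$ and $k/2$ sides of length $2\sqrt k\,\omega$. These points therefore fill at most the fraction $(e^{C_4\Lambda}\omega)^{k/2}$ of the cube. Choose $C_*=C_4+4$, so that this fraction is $e^{-2k\Lambda}$. The density (\ref{eq:cond}) varies on the cube by a factor of at most $e^{Ck\omega}\le2$. Summing over the values of $M$ and over the cubes, we obtain
$$
P(\text{accurate and regular})\le2e^{-k\Lambda}.
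$$

By Lemma \ref{lem:det}, a realization is thus inaccurate with probability at least $\frac12e^{-C_1\Lambda}$ when $K$ is large. Now (\ref{eq:Hhat}) gives $\E D^2\ge c\,\omega^4e^{-C_1\Lambda}$.
\end{proof}

The losses at different cuts are orthogonal, which leads to the following result. By Lemma \ref{lem:score}, its left side measures the Fisher information that is missing from the final memory state, up to $O(\sqrt N)$.

\begin{theorem}\label{thm:info}
Assume Conditions \ref{cond:system}, \ref{cond:noise} and \ref{cond:sep}, and let $\kappa^v$ have a pole in the open unit disc. There is a constant $C$ such that, for all $B\ge1$ and $N\ge CB$, every $B$-bit algorithm satisfies
$$
\E\Var\big(v^TS_N\mid M_N\big)\ge N\exp\big(-CB^{\frac{\mu+1}{2\mu+1}}\big).
$$
\end{theorem}
\begin{proof}
Take the least even $K$ for which Lemma \ref{lem:cut} applies and $k\Lambda=K^{2\mu+1}\ge B$. Then $\Lambda\le CB^{(\mu+1)/(2\mu+1)}$. Cut at the positive multiples $t\le N$ of $k+n_0$, and put
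$$
\mathcal A_t=\sigma\big(M_t;\ V_n,\ n\notin t+W_0\big),\qquad D_t=v^TS_N-\E[v^TS_N\mid\mathcal A_t].
$$
The terms of $v^TS_N$ outside $t+W$ are $\mathcal A_t$-measurable. So $\E D_t^2\ge e^{-C\Lambda}$ by Lemma \ref{lem:cut}. The data after time $t$ are $\mathcal A_t$-measurable, and hence so is $M_n$ for every $n\ge t$.

Put $t'=t-k-n_0$. The state $M_{t'}$ does not involve the variables on $t+W_0$. The state $M_t$ is a function of $M_{t'}$ and of $V_n$ for $t'-n_0<n\le t$. The scores on $t+W$ and the density (\ref{eq:cond}) involve only these $V_n$. Therefore $D_t$ is a function of $M_{t'}$ and of these $V_n$.

It follows that $D_t$ is $\mathcal A_s$-measurable for every earlier cut $s$, so the $D_t$ are orthogonal. The variable $R=v^TS_N-\E[v^TS_N\mid M_N]$ satisfies $\E[RD_t]=\E D_t^2$. By Bessel's inequality,
$$
\E R^2\ge\sum_t\E D_t^2\ge\lfloor N/(k+n_0)\rfloor\,e^{-C\Lambda},
$$
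which proves the claim.
\end{proof}

\begin{corollary}\label{cor:smooth}
Assume Conditions \ref{cond:system} and \ref{cond:noise} with $m\ge1$. Then every estimating function in the sense of Definition \ref{def:ef}, of any finite order, has positive excess.
\end{corollary}
\begin{proof}
Suppose that the excess is zero, and let $v$ be the direction of $b_0$. By (\ref{eq:excess}), the process $v^T\sigma_n-v^T\I g(\xi_n)$ has long-run variance zero. Its dependence on the initial state and on distant noise terms decays geometrically in $L^2$. Hence its partial sums have bounded variance.

Run the filter and the sum of the $v^T\I g(\xi_n)$, rounding both to multiples of $N^{-2}$ at each step. Stop with output zero if some $|y_n|>N$. This takes $O(\log N)$ bits. By the contraction property and the exponential moment, it changes the sum by $O(1)$ in $L^2$. Thus $\E\Var(v^TS_N\mid M_N)=O(1)$. But Theorem \ref{thm:info} with $\mu=1$ gives the lower bound $N\exp(-C(\log N)^{2/3})$, which tends to infinity.
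\end{proof}

\section{Recursive identification with memory of optimal order}

Let $\Theta\subset\mathcal D_m$ be compact with non-empty interior. In the construction below all constants are uniform over a compact neighbourhood of $\Theta$.

We first compute the score of a block $y_1,\dots,y_L$ at a trial value $\vartheta\in\Theta$. In this section $\Lambda=\log L$. A delay line would need a number of registers of order $\Lambda$. We keep only the recent data, and merge all older terms into one polynomial. This resembles the split into near and far fields in the fast multipole method, see \cite{GR}.

If some $|y_t|>\Lambda^2$, the block returns zero. Otherwise let $\bar y$ be the block rounded to multiples of $L^{-3}$ and extended by zeros. With the filters taken at $\vartheta$, put $\bar e=\pi\bar y$ and $\bar w=\kappa\pi\bar y$. The target is
$$
\bar S=-\sum_{n=1}^L\psi(\bar e_n)\bar w_n-L\kappa_0 .
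$$
If $m=0$, the filters are causal and we accumulate this sum directly, with the rounding described in Algorithm 1 below.

Let $m\ge1$, and let $b_-$ be the monic factor of $b$ that contains its unstable zeros. Put
$$
x_n=\big((z^ib_-^{-1}\bar y)_n\big)_{0\le i<m},\qquad x'_n=\big((z^ib_-^{-2}\bar y)_n\big)_{0\le i<m},\qquad X_n=(x_n,x'_n).
$$
The vector $X_n$ depends only on the data after time $n$, so it vanishes for $n\ge L$. It satisfies a backward recursion
$$
X_{n-1}=\Phi X_n+\phi\,\bar y_n,\qquad\|\Phi^j\|\le C\lambda^j .
$$
Here $\Phi$ is block triangular, with the companion matrix of $b_-$ in both diagonal blocks. The equation for $x_{n-1}$ does not involve $x_n'$.

By partial fractions, $\bar e_n$ is the output of a stable causal filter plus a linear form in $x_n$. Likewise $\bar w_n$ is the output of such a filter plus a linear function of $X_n$. Iterating the backward recursion $J$ times gives
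$$
\bar e_n=s_n+\ell(x_{n+J}),\qquad\bar w_n=s'_n+\ell'(X_{n+J}).
$$
The maps $\ell,\ell'$ are linear, with norms at most $C\lambda^J$. The values $s_n,s_n'$ are available at time $n+J$ from the last $J+1$ data and from the causal filters, run with delay $J$. For $1\le n\le L$ define a vector polynomial in $X=(x,x')$ by
$$
P_n(X)=\big(s'_n+\ell'(X)\big)\sum_{i=0}^{K-1}\frac{\psi^{(i)}(s_n)}{i!}\,\ell(x)^i .
$$
Put $P_n=0$ for $n\le0$.

\medskip
\noindent{\bf Algorithm 1} [Recursive block score]

Take $K=\lceil\Lambda^{1/(m+1)}\rceil$ and $J=\lceil C_0\Lambda^{m/(m+1)}\rceil$, with a large constant $C_0$. Start from $\Pi_0=0$ and update the coefficients of a polynomial by
\begin{equation}\label{eq:poly}
\Pi_t(X)=\Pi_{t-1}(\Phi X+\phi\,\bar y_t)+P_{t-J}(X),\qquad t=1,\dots,L+J .
\end{equation}
After each step, round the coefficients and the states of the causal filters to multiples of $L^{-4}$. The last $J$ steps need no new data. Return $-\Pi_{L+J}(0)-L\kappa_0$, rounded to an integer vector.
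\medskip

We denote the value returned for the block by $U_\vartheta$.

\begin{lemma}\label{lem:block}
Let $L$ be large. Given $\vartheta$, the computation of $U_\vartheta$ uses $O(\Lambda^{2-1/(m+1)})$ bits, and $|U_\vartheta|\le L^2$. If $|\theta-\vartheta|\le1/L$, then $\E_\theta|U_\vartheta-S_L|^2\le C$, where $S_L$ is the score at $\theta$.
\end{lemma}
\begin{proof}
The function $\psi$ is bounded and Lipschitz. Hence the $n$th terms of $\bar S$ and $S_L$ differ by $O(L^{-1}+\lambda^n+\lambda^{L-n})$ in $L^2$. The event that some $|y_t|>\Lambda^2$ has probability $O(Le^{-c\Lambda^2})$, and it contributes $o(1)$. It remains to show that $U_\vartheta-\bar S=O(1)$ outside this event, and to count the bits. Both are immediate for $m=0$, so let $m\ge1$.

Without rounding, (\ref{eq:poly}) gives $\Pi_t(X_t)=\Pi_{t-1}(X_{t-1})+P_{t-J}(X_t)$. Therefore
$$
\Pi_{L+J}(0)=\sum_{n=1}^LP_n(X_{n+J}).
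$$
Since $|X_t|\le C\Lambda^2$, Cauchy's estimate bounds each Taylor error by $C\Lambda^2(C\Lambda^2\lambda^J)^K$. This is at most $1/L$, because $JK\ge C_0\Lambda$.

The $P_n$ have total degree at most $K$, and degree at most one in $x'$. Such polynomials form a space of dimension $O(K^m)$, and the substitution in (\ref{eq:poly}) preserves this space. Any composition of these substitutions is affine, with coefficients $O(\Lambda^2)$. It multiplies the $\ell^1$ norm of the coefficients of a polynomial by at most $(C\Lambda^2)^K\le L$.

So all stored coefficients are $O(L^3)$, and their rounding changes the result by $O(K^mL^{-2})$. Rounding in the stable causal filters changes $s_n$ and $s_n'$ by $O(L^{-4})$. This perturbs $\bar e_n$ and $\bar w_n$ by the same amount and leaves the Taylor estimate valid. Altogether there are $O(J+K^m)=O(\Lambda^{m/(m+1)})$ registers of $O(\Lambda)$ bits each.
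\end{proof}

The trial value is supplied by the ECF method. The next lemma rests on the use of cumulant spectra to identify the phase, which is due to Lii and Rosenblatt \cite{LR82}.

\begin{lemma}\label{lem:ecf}
There is a finite vector $\varphi(\theta)$ of values of joint characteristic functions of $y$ such that $|\varphi(\theta)-\varphi(\theta')|\ge c|\theta-\theta'|$ on $\Theta$.
\end{lemma}
\begin{proof}
The noise is not Gaussian and has an exponential moment. So it has a non-zero cumulant of some order $s\ge3$. The cumulant spectrum of $y$ of that order is a fixed non-zero multiple of $\prod_{i=1}^sA(\theta,\zeta_i)$, where $|\zeta_i|=1$ and $\prod_i\zeta_i=1$.

Suppose that $\theta$ and $\theta'$ give the same law, and put $R=A(\theta')/A(\theta)$. Then $R(1)^s=1$ and $R(\zeta_1)R(\zeta_2)=R(\zeta_1\zeta_2)R(1)$. So $R(z)=R(1)z^j$ for an integer $j$. Since $R(0)>0$, we get $R=1$ and $\theta=\theta'$.

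Suppose next that all joint characteristic functions have derivative zero in a direction $v$. Then $\sum_i\kappa^v(\zeta_i)=0$ on the same set. Integrating over $\zeta_2,\dots,\zeta_{s-1}$ shows that $\kappa^v$ is constant. Hence $\kappa^v=0$ and $v=0$.

Thus these smooth functions separate points and tangent vectors. By compactness, finitely many of them do so on $\Theta$, and the bound follows.
\end{proof}

\noindent{\bf Algorithm 2} [Two-stage recursive method]

Put $N_0=\lceil\varepsilon N\rceil$ and $L=\lceil\varepsilon^{-2}\rceil$. On the first $N_0$ data accumulate the empirical counterpart of $\varphi$, rounding each term to a multiple of $1/N$. Let $\vartheta$ minimize its distance from $\varphi(\vartheta)$ over a $1/N$-net of $\Theta$ with $O(N^d)$ points. Skip the next $N_0$ data. Split the rest into $n=\lfloor(N-2N_0)/L\rfloor$ blocks, and accumulate their values $U^{(1)}_\vartheta,\dots,U^{(n)}_\vartheta$. Return the one-step estimate
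$$
\hat\theta_N=\vartheta+\frac1L\,\I(\vartheta)^{-1}\Big(\frac1n\sum_{i=1}^nU^{(i)}_\vartheta-\E_\vartheta U_\vartheta\Big).
$$

The centring $\E_\vartheta U_\vartheta$ is a known function of $\vartheta$ and is evaluated once, at the end.

We can now state the main result. Let $B^*(N,\varepsilon)$ be the least $B$ for which some $B$-bit algorithm satisfies
\begin{equation}\label{eq:risk}
\sup_{\theta\in\Theta}\ \frac Nd\,\E_\theta\big[(\hat\theta_N-\theta)^T\I(\theta)(\hat\theta_N-\theta)\big]\le1+\varepsilon .
\end{equation}

\begin{theorem}\label{thm:main}
Assume Condition \ref{cond:noise}. Let $m\ge0$, and let $\Theta\subset\mathcal D_m$ be compact with non-empty interior. There are $c,C,\varepsilon_0>0$ such that, whenever $N^{-1/6}\le\varepsilon\le\varepsilon_0$,
$$
c\le\frac{B^*(N,\varepsilon)}{\log N+(\log(1/\varepsilon))^{2-\frac1{m+1}}}\le C .
$$
The upper bound is attained by Algorithm 2, run with a fixed multiple of $\varepsilon$. The lower bound also holds for randomized algorithms.
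\end{theorem}
\begin{proof}
\emph{Upper bound.} The ECF sums, the value $\vartheta$ and the sum of the block values take $O(\log N)$ bits. Together with Lemma \ref{lem:block}, this gives the stated memory.

We need the following mixing bound: the joint law of $(y_t)_{t\le0}$ and $(y_t)_{t\ge j}$ is within $C\lambda^j$ of the product law in total variation. To see this, replace $(e_t)_{t\le0}$ by an independent copy. Then $a^{-1}e$ changes by a sequence $\delta$ with $\E|\delta_t|\le C\lambda^t$ and $(a\delta)_t=0$ for $t\ge1$. From time $j\ge1$ on, the same change is produced by adding $a(\delta\mathbf1_{[j,\infty)})$ to the noise. This sequence is supported on $[j,j+p)$. The bound follows from (\ref{eq:shift}) and $y=b(a^{-1}e)$.

The centred ECF terms are $L$-mixing, uniformly in $\theta$. Sums of $N_0$ such terms are $O(\sqrt{N_0})$ in every $L^s$, see \cite{G89}. By Lemma \ref{lem:ecf}, $\vartheta-\theta=O(N_0^{-1/2})$ in every $L^s$. Since $LN_0^{-1/2}=O(N^{-1/12})$, the event $|\vartheta-\theta|>1/L$ has probability $O(N^{-10})$. Also $|\hat\theta_N|\le CN$. At a cost of $O(1/N)$ in (\ref{eq:risk}), we may therefore assume that $\vartheta$ is independent of the blocks and that $|\vartheta-\theta|\le1/L$.

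Condition on $\vartheta$. Lemmas \ref{lem:score} and \ref{lem:block}, applied along the segment from $\vartheta$ to $\theta$, give
$$
\E_\theta U_\vartheta-\E_\vartheta U_\vartheta=\big(L\I(\vartheta)+O(\sqrt L)\big)(\theta-\vartheta).
$$
So the conditional bias of $\hat\theta_N$ is $O(L^{-1/2}|\vartheta-\theta|)$. Its mean square is $O(1/(LN_0))=O(\varepsilon/N)$.

By Lemma \ref{lem:block}, each block value has covariance $L\I(\theta)+O(\sqrt L)$, and adjacent values have cross-covariance $O(\sqrt L)$. By the mixing bound, values $j\ge2$ blocks apart have cross-covariance $O(L^4\lambda^{(j-1)L})$. Hence the conditional covariance of $\hat\theta_N$ is
$$
\frac{\I(\theta)^{-1}+O(L^{-1/2})}{nL}=\frac{\I(\theta)^{-1}+O(\varepsilon)}N .
$$
The left side of (\ref{eq:risk}) is thus at most $1+C\varepsilon$. The same estimates hold with $\varepsilon/C$ in place of $\varepsilon$.

\emph{Lower bound.} Take a prior density $\chi^2$, where $\chi$ is smooth and supported in the interior of $\Theta$. We bound the Bayes risk of a deterministic algorithm. Conditioning on the random seed then covers randomized algorithms.

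An estimate with $2^B$ values has Bayes mean square error at least $c2^{-2B/d}$, because the prior density is bounded. So (\ref{eq:risk}) implies $B\ge c\log N$. This settles the case $m=0$.

Let $m\ge1$, and let $v$ be the direction of $b_0$. For almost every $\theta$, Theorem \ref{thm:info} applies with $\mu=m$. Hence it applies with one constant $C$ on a set of positive outer prior measure. We may assume $N\ge CB$, since otherwise there is nothing to prove.

We use the van Trees argument, see \cite{GL}. Let $\bar\E$ denote expectation over the prior and the data, and put $Z=\E_\theta[\tilde S_N\mid M_N]+2\nabla\chi/\chi$. Lemma \ref{lem:score} and integration by parts give $\bar\E[(\hat\theta_N-\theta)^TZ]=d$. Therefore
$$
d^2\le\bar\E\big[(\hat\theta_N-\theta)^T\I(\hat\theta_N-\theta)\big]\;\bar\E\big[Z^T\I^{-1}Z\big].
$$
The vector $Z$ differs from $\E_\theta[S_N\mid M_N]$ by $O(1)$ in $L^2$. The decomposition of the covariance of $S_N$ and Theorem \ref{thm:info} give
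$$
\bar\E\big[Z^T\I^{-1}Z\big]\le Nd+C\sqrt N-cN\exp\big(-CB^{\frac{m+1}{2m+1}}\big).
$$
So the Bayes risk, normalized as in (\ref{eq:risk}), is at least
\begin{equation}\label{eq:final}
1+c\exp\big(-CB^{\frac{m+1}{2m+1}}\big)-CN^{-1/2}.
\end{equation}
Suppose that this is at most $1+\varepsilon$. Since $\varepsilon\ge N^{-1/2}$, we obtain $B\ge c(\log(1/\varepsilon))^{(2m+1)/(m+1)}$ when $\varepsilon_0$ is small. Finally, $(2m+1)/(m+1)=2-1/(m+1)$.
\end{proof}

\emph{Remark:}

For fixed $\varepsilon$ the term $\log N$ dominates, and the zeros matter when $\varepsilon$ decreases fast enough with $N$. For $\varepsilon=N^{-1/6}$ the required memory has order $\log N$, $(\log N)^{3/2}$ and $(\log N)^{5/3}$ for $m=0$, $1$ and $2$, respectively. If $m\ge1$ and only $O(\log N)$ bits are available, then by (\ref{eq:final}) the excess risk decays more slowly than any negative power of $N$. We have not determined the constants in Theorem \ref{thm:main}. Unknown noise characteristics are not treated, and neither are non-analytic densities such as the variance gamma density.

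\end{document}
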